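# Exact Covariance Thresholding from One Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the exact thresholding theorem for sparse quadratic discriminant analysis: the estimated precision matrices and the thresholded sample covariances have the same connected components. Both inclusions follow from one formula for the change in the objective when blocks of features are joined. The proof uses no optimality conditions, subgradients, concavity or auxiliary optimization problems. It applies unchanged to other homogeneous edge penalties. We also include a direct proof of the companion theorem on community estimation.

## 1 Introduction

In quadratic discriminant analysis, an item with $p$ features is assigned to one of $K$ classes, each modelled by its own normal distribution. When $p$ is large, the $K$ precision matrices must be regularized. Le and Hastie [5] do this with a group lasso penalty. Their main theorem says that the connected components of the estimate can be found in advance by thresholding the sample covariances.

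For one class this rule is due to Witten et al. [14] and Mazumder and Hastie [8]. Danaher et al. [2] extend it to several classes, in a form that contains the rule of [5]. Yang et al. [16] and Wang et al. [13] treat fused penalties. All these proofs use the Karush–Kuhn–Tucker (KKT) conditions.

Other arguments are known for one half of the rule, namely that small covariances between blocks force a block diagonal estimate. Mohan et al. [10, Theorem 10] delete the entries between blocks and apply Fischer's determinant inequality. Zhu and Barber [17, Theorem 2] solve the block diagonal problem, split a perturbation into its parts within and between blocks, and use a Taylor expansion. Vu [12] uses convexity and invariance under sign changes. The first two are the closest to our argument, and the comparison of a matrix with its block diagonal part comes from this line of work.

In this paper we write that comparison as an exact identity along a line. At $t=1$ it gives the deletion argument, with Fischer's inequality built in. As $t\downarrow0$ it gives the converse, so the KKT conditions are never needed.

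Section 2 states the thresholding theorem and compares the proofs. Section 3 treats community estimation, Section 4 gives examples with other penalties, and Section 5 concludes. The two theorems are proved in the Appendix.

## 2 Sparse Quadratic Discriminant Analysis

Let class $k$ have $n_k$ observations and sample covariance matrix $S^{(k)}$, and put $n=\sum_k n_k$. For a tuple $\Theta=(\Theta^{(1)},\dots,\Theta^{(K)})$ of symmetric $p\times p$ matrices, write

$$
\theta_{ij}=\big(\Theta^{(1)}_{ij},\dots,\Theta^{(K)}_{ij}\big),\qquad
s_{ij}=\big(n_1S^{(1)}_{ij},\dots,n_KS^{(K)}_{ij}\big).
$$

Call $\Theta$ *feasible* if every $\Theta^{(k)}$ is positive definite. The estimate of [5] maximizes

$$
F(\Theta)=\sum_{k=1}^K n_k\Big(\log\det\Theta^{(k)}-\operatorname{tr}\big(S^{(k)}\Theta^{(k)}\big)\Big)-\lambda\sum_{i\ne j}\|\theta_{ij}\|_2 \tag{1}
$$

over feasible $\Theta$.

### 2.1 Thresholding and connected components

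As in [5], suppose that $\hat\Theta$ maximizes (1) at the value of $\lambda$ under consideration. Define two graphs on $\mathcal V=\{1,\dots,p\}$. The *estimated concentration graph* $\mathcal G^{(\lambda)}$ joins $i\ne j$ when $\hat\theta_{ij}\ne0$. The *thresholded sample covariance graph* $\mathrm G^{(\lambda)}$ joins $i\neq j$ when $\|s_{ij}\|_2>\lambda$.

**Theorem 1** ([5, Theorem 1]). *For every $\lambda>0$, the connected components of $\mathcal G^{(\lambda)}$ and of $\mathrm G^{(\lambda)}$ give the same partition of $\mathcal V$. If $\lambda>\lambda'>0$, the partition given by $\mathcal G^{(\lambda)}$ refines the one given by $\mathcal G^{(\lambda')}$, and so has at least as many parts.*

*Proof.* See Appendix A.1. ∎

The proof is simpler than the earlier ones in three respects.

1. **It has fewer prerequisites.** It uses the spectral theorem, Cauchy–Schwarz and the scalar function $x-\log(1+x)$. Its one matrix calculation expands a determinant in eigenvalues. The KKT proofs presuppose the concavity and the gradient of $\log\det$, whose textbook derivations each use this same expansion [1, §3.1.5, §A.4.1]. They then need subdifferential calculus as well.

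2. **No solution is constructed.** The proofs in [5, 8] solve a subproblem on each block, assemble the results and certify optimality. Uniqueness is then needed to identify the assembled solution with $\hat\Theta$. We work directly with any given maximizer.

3. **One formula gives both directions.** The deletion argument of [10] also avoids subproblems, but it quotes a determinant inequality and leaves the converse to a separate argument. Here each direction is a substitution into identity (5).

## 3 Community Bayes

The second theorem of [5] concerns nonparanormal data. The observations are independent and the class sizes are fixed. In class $k$, strictly increasing transformations of the individual features produce a nonsingular normal vector with correlation matrix $R^{(k)}$.

Let $\hat\rho^{(k)}_{ij}$ be Spearman's rho for features $i,j$ in class $k$, and put $\hat R^{(k)}_{ij}=2\sin(\pi\hat\rho^{(k)}_{ij}/6)$. Define

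$$
\tilde R_{ij}=\big\|\big(n_k\hat R^{(k)}_{ij}\big)_{k=1}^K\big\|_2,\qquad
\tilde R^0_{ij}=\big\|\big(n_kR^{(k)}_{ij}\big)_{k=1}^K\big\|_2 .
$$

The *communities* $\mathcal V_1,\dots,\mathcal V_L$ are the components of the graph joining $i\ne j$ when $\tilde R^0_{ij}\ne0$.

**Theorem 2.** *Let $p\ge2$ and $\min_k n_k\ge2$. Suppose that*

$$
\tilde R^0_{ij}\ge14\pi\sqrt{n\log p} \tag{2}
$$

*whenever $i\ne j$ lie in the same community. Then, with probability at least $1-K/p^2$, single, average and complete linkage clustering with similarity $\tilde R$, stopped at $L$ clusters, all return the communities.*

Theorem 2 of [5] assumes the lower bound $16\pi K\sqrt{n_k\log p}$ for every $k$. This implies (2), because $n\le K\max_k n_k$.

*Proof.* See Appendix A.2. ∎

We include this proof so that both theorems of [5] are covered, but claim no new idea for it. It combines Hoeffding's expression for Spearman's rho [3], bounded differences as used by Xue and Zou [15], and the separation argument of Tan et al. [11]. It does not rely on the concentration theorem of Liu et al. [6] quoted in [5].

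## 4 Examples

Replace $\lambda\|\theta_{ij}\|_2$ in (1) by $\psi(\theta_{ij})$, where $\psi:\mathbb R^K\to\mathbb R$ satisfies $\psi(th)=t\psi(h)$ for $t\ge0$. Identity (5) then holds with $\psi(h_{ij})$ in place of $\lambda\|h_{ij}\|_2$. Repeat Appendix A.1, using an arbitrary $h$ instead of $-s_{ij}$ in the second substitution. This shows that a maximizer is block diagonal for a given partition if and only if every $s=s_{ij}$ with $i,j$ in different blocks satisfies

$$
g(h):=\langle s,h\rangle+\psi(h)\ge0\quad\text{for all }h\in\mathbb R^K. \tag{3}
$$

### 4.1 Group graphical lasso

Let $\psi(h)=\lambda_1\|h\|_1+\lambda_2\|h\|_2$ with $\lambda_1,\lambda_2\ge0$. Giving each $h_k$ the sign opposite to $s_k$ turns (3) into $\sum_k(|s_k|-\lambda_1)|h_k|\le\lambda_2\|h\|_2$. By Cauchy–Schwarz and its equality case, this holds for all $h$ exactly when

$$
\sum_k(|s_k|-\lambda_1)_+^2\le\lambda_2^2 .
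$$

This is Theorem 2 of [2].

### 4.2 Fused penalties

Let $T$ be any graph on the classes, and let $\psi(h)=\lambda_1\|h\|_1+\lambda_2\sum_{\{k,l\}\in T}|h_k-h_l|$. Write $\partial A$ for the set of edges of $T$ with exactly one end in $A$. Then (3) is equivalent to

$$
\Big|\sum_{k\in A}s_k\Big|\le\lambda_1|A|+\lambda_2|\partial A|\quad\text{for all }A\subseteq\{1,\dots,K\}.
$$

Indeed, these inequalities say that $g(\pm\mathbf 1_A)\ge0$. They imply (3) by the standard level-set formula (compare [7]), which holds term by term:

$$
g(h)=\int_0^\infty\Big[g\big(\mathbf 1_{\{k:\,h_k>u\}}\big)+g\big(-\mathbf 1_{\{k:\,h_k<-u\}}\big)\Big]\,du .
$$

With weights $n_k=1$, the complete graph gives Theorem 6 of [13]. For a path it suffices to check intervals $A$, which gives the rule of [16]. Those papers obtain these rules through linear programming duality and an enumeration of extreme rays.

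## 5 Conclusions

Joining blocks of a precision matrix always lowers its log determinant, but only to second order. The first fact shows that no links between blocks appear when all covariances between them are at most the threshold. The second shows that some link must appear when one of them exceeds it. A single identity records both facts and proves the exact thresholding theorem.

## A Proofs

### A.1 Proof of Theorem 1

Fix a partition of $\mathcal V$, and call $(i,j)$ *crossing* if $i$ and $j$ lie in different parts. We claim that

$$
\hat\theta_{ij}=0\ \text{ for all crossing pairs}\iff\|s_{ij}\|_2\le\lambda\ \text{ for all crossing pairs}. \tag{4}
$$

Let $B$ be feasible and zero on crossing pairs. Let $H$ be a tuple of symmetric matrices whose entries $h_{ij}\in\mathbb R^K$ are zero on all other pairs. Let $\mu_{k1},\dots,\mu_{kp}$ be the eigenvalues of the symmetric matrix $(B^{(k)})^{-1/2}H^{(k)}(B^{(k)})^{-1/2}$. Then

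$$
\det\big(B^{(k)}+tH^{(k)}\big)=\det B^{(k)}\prod_m(1+t\mu_{km}),\qquad
\sum_m\mu_{km}=\operatorname{tr}\big((B^{(k)})^{-1}H^{(k)}\big)=0,
$$

where the trace vanishes because $(B^{(k)})^{-1}$ is block diagonal. The penalties of $B$ and $tH$ add, since their supports are disjoint. Hence, whenever $t\ge0$ and $B+tH$ is feasible,

$$
F(B)-F(B+tH)=t\sum_{i\ne j}\Big(\langle s_{ij},h_{ij}\rangle+\lambda\|h_{ij}\|_2\Big)+\sum_{k,m}n_k\Big(t\mu_{km}-\log(1+t\mu_{km})\Big). \tag{5}
$$

On $x>-1$, the function $x-\log(1+x)$ is positive except at $0$, and it is $O(x^2)$ near $0$.

($\Leftarrow$) Let $B$ be the block diagonal part of $\hat\Theta$. It is feasible, because its blocks are principal submatrices of positive definite matrices. Take $H=\hat\Theta-B$ and $t=1$. The left side of (5) is at most $0$ by optimality. Every summand on the right is nonnegative, by Cauchy–Schwarz in the first sum. So every $\mu_{km}$ is $0$, and $H=0$.

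($\Rightarrow$) Take $B=\hat\Theta$. For one crossing pair put $h_{ij}=h_{ji}=-s_{ij}$, and set all other entries of $H$ to zero. For small $t>0$ the tuple $B+tH$ is feasible, so optimality and (5) give

$$
0\le2t\,\|s_{ij}\|_2\big(\lambda-\|s_{ij}\|_2\big)+O(t^2).
$$

Hence $\|s_{ij}\|_2\le\lambda$. This proves (4).

By (4), no edge of $\mathcal G^{(\lambda)}$ crosses a partition if and only if no edge of $\mathrm G^{(\lambda)}$ does. Applying this to the component partition of each graph shows that these two partitions refine each other, so they are equal. Finally, if $\lambda>\lambda'$, then $\mathrm G^{(\lambda)}$ is a subgraph of $\mathrm G^{(\lambda')}$, which gives the nesting. ∎

### A.2 Proof of Theorem 2

We use two classical facts.

- *McDiarmid's inequality* [9]. If $Y$ is a function of $m$ independent variables, and changing any one of them changes $Y$ by at most $c$, then $P(|Y-EY|\ge t)\le2\exp\big(-2t^2/(mc^2)\big)$ for $t>0$.
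- *Sheppard's formula* (see [4]). If $(U,V)$ is centered bivariate normal with correlation $r$, then $E[\operatorname{sgn}U\operatorname{sgn}V]=\frac2\pi\arcsin r$.

Fix a class $k$ and features $i\ne j$. Put $m=n_k$, $r=R^{(k)}_{ij}$, $\rho=\frac6\pi\arcsin\frac r2$ and $\delta=\sqrt{(\log p)/m}$. Increasing transformations preserve ranks, so we may take the observations $(x_a,y_a)_{a=1}^m$ of these features to be normal with correlation $r$.

Let $\xi_{ab}=\operatorname{sgn}(x_a-x_b)$ and $\eta_{ab}=\operatorname{sgn}(y_a-y_b)$. Ties between distinct observations have probability zero, and we break them by index. If $q_a$ is the rank of $y_a$, then $\sum_c\eta_{ac}=2q_a-m-1$, and likewise for $x$. Thus Spearman's rho is

$$
\hat\rho=\frac3{m^3-m}\sum_{a,b,c}\xi_{ab}\eta_{ac}=\frac6{m^3-m}\sum_{a<b}\xi_{ab}(q_a-q_b).
$$

In the first sum, each of the $m(m-1)(m-2)$ terms with distinct indices has mean $\rho/3$, since $x_a-x_b$ and $y_a-y_c$ have correlation $r/2$. The only other nonzero terms are the $m(m-1)$ terms with $b=c\ne a$, each equal to $\pm1$. Since $|\rho|\le1$,

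$$
|E\hat\rho-\rho|\le\frac6{m+1}\le\frac3{\sqrt m}<4\delta .
$$

Changing $x_a$ changes the second sum by at most $2\sum_b|q_a-q_b|\le m(m-1)$, and so changes $\hat\rho$ by at most $6/(m+1)$. By symmetry the same holds for $y_a$. McDiarmid's inequality with $c=12/m$ gives

$$
P\big(|\hat\rho-E\hat\rho|\ge17\delta\big)\le2p^{-289/72}\le2p^{-4}.
$$

The map $x\mapsto2\sin(\pi x/6)$ is $(\pi/3)$-Lipschitz and sends $\rho$ to $r$. So $|\hat R^{(k)}_{ij}-R^{(k)}_{ij}|<7\pi\delta$ except with probability at most $2p^{-4}$.

Take a union bound over the $K\binom p2$ choices of class and pair. By the triangle inequality, with probability at least $1-K/p^2$,

$$
|\tilde R_{ij}-\tilde R^0_{ij}|<\Big(\sum_k 49\pi^2n_k\log p\Big)^{1/2}=7\pi\sqrt{n\log p}=:\tau\quad\text{for all }i\ne j .
$$

On this event, similarities within a community exceed $\tau$ by (2), and similarities between communities are below $\tau$. Suppose there are more than $L$ current clusters, each contained in a community. Then some two lie in the same community, and their linkage exceeds $\tau$, whether it is a maximum, an average or a minimum. Any two clusters in different communities have linkage below $\tau$. The next merge therefore stays inside a community. By induction from singletons, the final $L$ clusters are the communities. ∎
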